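# The Alternating-Time μ-Calculus With History-Dependent Explicit Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** ATL with explicit strategies (ATLES) lets agents commit to named, history-dependent strategies. The known complexity bounds for it, and for its fixpoint extension AMCDES, cover only history-free strategies. We determine the complexity in the history-dependent case. We add to the AMCDES a restart operator that makes named strategies forget the past, as nested ATLES quantifiers do. As in the AMCDES, the set of agents is fixed and grand coalition modalities are non-disjunctive.

Satisfiability is ExpTime-complete for *anchored* formulae, which include ATLES, its closure under fixpoints, and the history-free AMCDES. Without anchoring, it is 2ExpTime-complete for fixpoint alternation νμ and undecidable for alternation μν, already with one agent and one name. For two or more agents, model checking under open interpretation of names is PSpace-complete for ATLES, which answers an open question, and ExpTime-complete for the full logic. The undecidability proof uses Ramsey's theorem to derive equality of words from termination conditions.

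## 1 Introduction

Alternating-time temporal logic (ATL) and the alternating-time μ-calculus (AMC) describe what coalitions can enforce in concurrent games [1]. *ATL with explicit strategies (ATLES)* [21] adds names for strategies, so that one can ask what a coalition can enforce while other agents follow given protocols. Humml, Schröder and Pattinson [8] add fixpoints and disjunctive commitments. They prove that the resulting logic, the *AMCDES*, has an ExpTime-complete satisfiability problem.

A protocol usually has an internal state, and ATLES accordingly lets names denote history-dependent strategies. However, as pointed out in [8], the technical results of [21] apply only to history-free strategies, and the two semantics differ. The AMCDES is history-free by definition. This leaves satisfiability open for ATLES in its history-dependent form. For model checking with names to be interpreted by the algorithm, the history-dependent case is explicitly listed as open in [8].

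We solve both problems and determine how far decidability extends to fixpoint logics. In ATLES, each path quantifier starts the named strategies on an empty history. We isolate this step as a *restart operator* ↓ and add it to the AMCDES. A formula is *anchored* if, between a restart and any later use of a name, every step commits at least one agent. This holds in ATLES and in its closure μATLDES under disjunctive commitments and fixpoints.

Our results are as follows. The set of agents is fixed, and all complexity entries are completeness results. The lower bounds for model checking use two agents.

| Formulae | Satisfiability | Open model checking |
|---|---|---|
| ATLES, μATLDES | ExpTime | PSpace |
| anchored | ExpTime | ExpTime |
| Büchi (νμ) | 2ExpTime | ExpTime |
| co-Büchi (μν), and the full logic | undecidable | ExpTime |

The satisfiability results reflect how much a named strategy has to remember. For anchored formulae, one memory state more than the number of agents suffices. For Büchi formulae, exponentially many suffice. These bounds reduce both cases to the theorem of [8], which we use as a black box. For co-Büchi formulae there is no computable bound: termination conditions can force strategies to identify the position at which they were started, and this suffices to encode Post's correspondence problem.

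**Related Work.** Satisfiability is undecidable for strategy logic [13] and for ATL with strategy contexts [18]. Those proofs build grids from the moves of several agents, and bounding the number of moves restores decidability [10]. Our reduction uses one agent with three moves. For anchored formulae, bounding the number of moves even destroys decidability (Corollary 6.3).

The restart operator is the "from now on" operator of logics with forgettable past [11]. Names behave like propositions on intervals, so the logic also resembles a fixpoint extension of the interval logic studied in [14].

Several of our arguments adapt known ideas. Adding moves to separate strategies is used by Schewe for ATL* [17], and our deadlines are a form of the breakpoint construction [12]. Ramsey's theorem is a standard tool for termination [16], and boundedness drives the undecidability proof for MSO+U [2]. The PSpace bounds follow the pattern known from generalized reachability games [6] and strategy interaction logic [22]. The ExpTime lower bound for model checking is akin to that for module checking [9].

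**Organization.** Section 2 defines the logic, and Section 3 recalls evaluation games. Section 4 treats strategies with bounded memory. Section 5 establishes the decidable cases of satisfiability, and Section 6 proves undecidability. The appendices contain the proofs on model checking and some routine encodings.

## 2 The AMCDES With Restarts

We fix a finite, non-empty, linearly ordered set Σ of *agents*. We also fix countably infinite supplies of atoms, of variables, and of *names* for each agent.

**Definition 2.1.** A *modality* ♡ has the form $[C,O]$ or $\langle C,O\rangle$. Here $C\subseteq\Sigma$, and $O$ is a finite non-empty set of tuples of names for a coalition $\mathit{Ag}(O)$ disjoint from $C$. As in [8], we require $|O|=1$ if $C\cup \mathit{Ag}(O)=\Sigma$. The modality is *named* if $\mathit{Ag}(O)\neq\emptyset$. Formulae are given by

$$\phi,\psi::=p\mid\neg p\mid\top\mid\bot\mid x\mid\phi\wedge\psi\mid\phi\vee\psi\mid\heartsuit\phi\mid{\downarrow}\phi\mid\mu x.\,\phi\mid\nu x.\,\phi .$$

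Negation is defined by duality, with ↓ self-dual. We write $\Box$ for $[\emptyset,\{()\}]$, $[s]$ for $[\emptyset,\{s\}]$, and $\mathsf{AG}\,\phi$ for $\nu x.\,\phi\wedge\Box x$.

**Definition 2.2.** A *concurrent game structure* has a set $W$ of states, possibly infinite. Each state $w$ has a set of true atoms, a finite non-empty set of moves for each agent, and an *outcome function* $f^w$ from joint moves of Σ to $W$.

A *history* $h$ is a finite non-empty sequence of states, each an outcome of its predecessor. We identify states with histories of length one. An *assignment* at $w$ maps each name to a move of its agent at $w$. An *interpretation* ι provides an assignment $\iota^h$ at $\mathrm{last}(h)$ for every history $h$. It is *history-free* if $\iota^h$ depends only on $\mathrm{last}(h)$.

Given $O$ and an assignment λ at $w$, a joint move is *allowed* if its restriction to $\mathit{Ag}(O)$ is $\lambda(o)$ for some $o\in O$. For $Y\subseteq W$ we put:

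- $w,\lambda\Vdash[C,O]Y$ if $C$ has a joint move all of whose allowed extensions have their outcome in $Y$;
- $w,\lambda\Vdash\langle C,O\rangle Y$ if every joint move of $C$ has an allowed extension with outcome in $Y$.

Formulae denote sets of histories. Atoms are evaluated at the last state, and Boolean connectives and fixpoints have their usual meaning. The other clauses are

$$h\models\heartsuit\phi\iff \mathrm{last}(h),\iota^h\Vdash\heartsuit\{w'\mid hw'\models\phi\},\qquad h\models{\downarrow}\phi\iff\mathrm{last}(h)\models\phi .$$

A closed formula is *satisfiable* if it holds at some state of some structure under some interpretation. It is *finitely satisfiable* if $W$ can be taken finite.

The *graph* of a formula is its syntax tree with an additional edge from each variable occurrence to its binder.

**Definition 2.3.** A formula is

- *anchored* if every path in its graph from an unnamed modality to a named modality passes through ↓;
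- *Büchi* if no μ-variable is free in a ν-subformula;
- *co-Büchi* if no ν-variable is free in a μ-subformula.

The fragment *μATLDES* is generated from literals and variables by ∧, ∨, μ, ν and the *path quantifiers*

$${\downarrow}\heartsuit\phi,\qquad{\downarrow}\eta y.\,\psi\vee(\phi\wedge\heartsuit y),\qquad{\downarrow}\eta y.\,\psi\wedge(\phi\vee\heartsuit y),$$

where $\eta\in\{\mu,\nu\}$ and $y$ is not free in φ or ψ.

All μATLDES formulae are anchored, since from a modality no other modality is reachable without a restart. Every level of the alternation hierarchy either consists of Büchi formulae or includes all co-Büchi formulae.

**Remark 2.4.** The ATLES formula $\langle\!\langle A\rangle\!\rangle_\rho\,\phi\,\mathsf U\,\psi$ is evaluated at a state $w$. It says that $A$ can enforce $\phi\,\mathsf U\,\psi$ on the plays from $w$ in which the agents in $\mathrm{dom}\,\rho$ follow the strategies named by ρ. These strategies see the play from $w$ onwards. The usual fixpoint characterization, applied to the tree of histories from $w$, shows that this formula is equivalent to

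$${\downarrow}\mu y.\,\psi\vee(\phi\wedge[A\setminus\mathrm{dom}\,\rho,\{\rho\}]y).$$

The operators X and G are analogous. Thus history-dependent ATLES, read over concurrent game structures as in [8], is a fragment of μATLDES. So is the history-free AMCDES: after replacing each ♡ by ↓♡, names are only consulted at histories of length one.

**Example 2.5.** The ATLES formula

$$\langle\!\langle\emptyset\rangle\!\rangle_s\mathsf G\,p\;\wedge\;\langle\!\langle\emptyset\rangle\!\rangle_s\mathsf X\,\neg\langle\!\langle\emptyset\rangle\!\rangle_s\mathsf G\,p$$

says that $s$ maintains $p$ if started now, but fails to do so if restarted after one step. It is satisfiable, but not under a history-free interpretation.

The formula ${\downarrow}\mathsf{AG}\,\nu x.(\mathsf{safe}\wedge[\mathsf{backup}]x)$ describes a standby controller. The controller is started now, observes the run without being in charge, and can take over safely at any time. This formula is Büchi but not anchored.

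**Model Checking.** An instance of *open model checking* consists of a finite structure with tabulated outcome functions, a state, and a closed formula. The question is whether some interpretation makes the formula true at that state.

**Theorem 2.6.** *Let $|\Sigma|\ge2$. Open model checking is PSpace-complete for ATLES and for μATLDES. It is ExpTime-complete for the full logic and for its anchored, Büchi and co-Büchi fragments. The upper bounds also hold for one agent.*

The proof is in Appendix A.

## 3 Preliminaries: Evaluation Games

A *graph formula* is a finite directed graph with an initial node $n_0$ and a natural number, the *priority*, at each node. Each node is one of the following:

- a literal (including ⊤ and ⊥), with no successors;
- a ∧-node or ∨-node, with at least one successor;
- a modality or a restart, with exactly one successor.

The graph of a closed formula is a graph formula. Binders and variables count as unary ∨-nodes. A binder has even priority if it is a ν and odd priority if it is a μ, at least as large as the priorities in its scope. All other nodes have priority 0.

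The *evaluation game* has positions $(h,n)$, where $h$ is a history and $n$ a node. One *step* is played as follows.

- At a literal the play ends. Eloise wins iff the literal holds at $\mathrm{last}(h)$.
- At a ∨-node Eloise chooses a successor, and at a ∧-node Abelard does.
- At a restart with successor $n'$, the play moves to $(\mathrm{last}(h),n')$.
- At a modality ♡ with successor $n'$, Eloise chooses a set $Y$ of outcomes of $\mathrm{last}(h)$ with $\mathrm{last}(h),\iota^h\Vdash\heartsuit Y$. Abelard chooses $w'\in Y$, and the play moves to $(hw',n')$.

Eloise wins an infinite play iff the largest priority seen infinitely often is even. The game is finitely branching and positionally determined [5].

Eloise wins $(h,n_0)$ iff the formula holds at $h$. This is the usual adequacy theorem [4], applied to the structure of histories with ↓ as one more modality. We take it as the definition of truth for arbitrary graph formulae. For a Büchi formula, Eloise wins an infinite play iff it visits ν-binders infinitely often. We call these nodes *accepting*.

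We use the main result of [8], together with the finite model property of the coalgebraic μ-calculus on which it is based [4, 7].

**Theorem 3.1** ([8])**.** *Satisfiability of restart-free formulae under history-free interpretations is in ExpTime. If such a formula is satisfiable in this sense, then it is so in a finite structure.*

**Lemma 3.2.** *Theorem 3.1 also holds for restart-free graph formulae.*

The lemma follows by a standard encoding, given in Appendix B.

## 4 Strategies With Bounded Memory

**Definition 4.1.** A structure *with memory $N$* comes with a set of $N$ *slots*, one of which is called 0. Each state $w$ carries an *update map* $\delta_w$ from slots to slots, and an assignment $\lambda^{w,i}$ for each slot $i$. We put

$$\mathrm{mem}(w)=0,\qquad\mathrm{mem}(hw')=\delta_{w'}(\mathrm{mem}(h)),\qquad\iota^h=\lambda^{\mathrm{last}(h),\mathrm{mem}(h)} .$$

In such a structure, the evaluation game depends on $h$ only through $\mathrm{last}(h)$ and $\mathrm{mem}(h)$. We therefore play it on triples $(w,i,n)$. A restart sets $i$ to 0, and a modal step to $w'$ replaces $i$ by $\delta_{w'}(i)$.

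**Lemma 4.2.** *Whether φ is satisfiable with memory $N$ can be decided in time $2^{\mathrm{poly}(N,|\phi|)}$. If it is, then φ has a finite model with memory $N$.*

*Proof.* Take a name $(s,i)$ for each name $s$ in φ and each slot $i$. Take fresh atoms $d_{i,i'}$ for all slots $i,i'$. Let $D_{i,i'}$ be a propositional formula saying that $i'$ is the least slot for which $d_{i,i'}$ holds, or that there is no such slot and $i'=0$. Every valuation of the new atoms thus encodes an update map, and every update map has an encoding.

We build a restart-free graph formula with nodes $(n,i)$ and initial node $(n_0,0)$. The node $(n,i)$ has the priority of $n$, and is defined as follows.

- Literals and Boolean nodes are copied within each slot.
- A restart with successor $n'$ becomes a unary ∨-node leading to $(n',0)$.
- A modality with successor $n'$ has each name $s$ replaced by $(s,i)$. It leads to $\bigvee_{i'}(D_{i,i'}\wedge(n',i'))$, built from auxiliary nodes of priority 0.

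A structure with a history-free interpretation of the new vocabulary determines a structure with memory $N$, and every structure with memory $N$ arises in this way. The two evaluation games agree, apart from the auxiliary nodes. At those nodes Eloise must select the correct updated slot, and Abelard gains nothing by challenging it. The graph has size polynomial in $N$ and $|\phi|$, so Lemma 3.2 applies. ∎

## 5 Decidable Fragments

At a given state, strategies started at many earlier times may still be relevant. For anchored formulae we can separate them. We let each agent announce, together with its move, the start time that it is serving. Then at most $|\Sigma|$ start times remain relevant after any step.

**Lemma 5.1.** *Every satisfiable anchored formula is satisfiable with memory $|\Sigma|+1$.*

*Proof.* Suppose that Eloise wins $(w_0,n_0)$ in a structure $S$ under ι. We construct a structure $S'$ with slots $\{0\}\uplus\Sigma$.

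A state of $S'$ is a tuple $u=(w,(h_j)_{j\in\Sigma},\delta)$. Here $w$ is a state of $S$, each $h_j$ is a history ending in $w$, and δ is a map on slots. We put $h_0=w$. The state $u$ has the atoms of $w$ and the update map δ.

A move of an agent at $u$ is a pair consisting of a move at $w$ and a slot, its *tag*. The outcome of $((m_j,i_j))_{j\in\Sigma}$ is

$$\big(w',\,(h_{i_j}w')_{j\in\Sigma},\,\delta'\big),\qquad\text{where } w'=f^w((m_j)_j).$$

Here $\delta'(i)$ is the least agent $j$ with $i_j=i$, or 0 if there is none. Finally, $\lambda^{u,i}(s)=(\iota^{h_i}(s),i)$.

Call a node *live* if a named modality is reachable from it, in zero or more steps, without passing a restart. Eloise starts from $(u_0,0,n_0)$, where $u_0$ is any state with first component $w_0$. She maintains a shadow play in $S$ that follows her winning strategy. The invariant is that $(u,i,n)$ is shadowed by a position $(h,n)$ such that

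$$\mathrm{last}(h)=w,\qquad\text{and}\qquad h=h_i\text{ if $n$ is live.}$$

Boolean steps are copied. They preserve the invariant, since a Boolean node with a live successor is live. A restart establishes $h=w=h_0$.

Now let $n$ be a modality with commitment $O$, and let $Y$ be Eloise's choice in the shadow play. The joint moves allowed under $\lambda^{u,i}$ are exactly the taggings of joint moves allowed under $\iota^h$ in which all agents of $\mathit{Ag}(O)$ have tag $i$. For named $n$ this holds because $h=h_i$, and for unnamed $n$ all joint moves are allowed.

Let $Y'$ consist of the outcomes of those allowed joint moves whose untagged version has its outcome in $Y$. Then $Y'$ is a legal choice. For $[C,O]$, tag the witnessing move of $C$ arbitrarily. For $\langle C,O\rangle$, remove the tags from the given move of $C$ and take an allowed extension with outcome in $Y$. Then restore the tags of $C$ and tag all other agents with $i$.

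Abelard picks a state in $Y'$, say with first component $w'$, and the shadow moves to $hw'$. If $n$ is named, then some agent has tag $i$. Hence the new slot $j=\delta'(i)$ holds the history $h_iw'=hw'$. If $n$ is unnamed, then its successor is not live, because the formula is anchored. In both cases the invariant is preserved.

The two plays visit the same nodes at states with the same atoms, so Eloise wins. ∎

Without anchoring, unboundedly many start times can remain relevant along one path. For Büchi formulae, we can merge histories that win the same nodes and meet the same deadlines.

**Lemma 5.2.** *Every satisfiable Büchi formula φ is satisfiable with memory $3^{|\phi|}+1$.*

*Proof.* Let $\mathit{Win}$ be Eloise's winning region in $S$ under ι, and let $(w_0,n_0)\in\mathit{Win}$. For a position in $\mathit{Win}$, let $r(h,n)$ be the least number of steps within which she can force an accepting node or a true literal while staying in $\mathit{Win}$. This number is finite by König's lemma. Fix a positional strategy σ that stays in $\mathit{Win}$ and ensures that $r$ decreases in every step from a position with $r>0$.

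The states of the new structure are the histories π of $S$ starting in $w_0$. The state π has the atoms and moves of $\mathrm{last}(\pi)$, and an outcome $w'$ becomes $\pi w'$.

We define a *deadline* $t(\pi)$, starting with $t(w_0)=0$. If $t(\pi)>0$, then $t(\pi w')=t(\pi)-1$. Otherwise the deadline is *reset*: $t(\pi w')$ is any number bounding $r(h,n)$ for all winning positions in which $h$ is a suffix of $\pi w'$. There are only finitely many such positions.

The *type* at π of a suffix $h$ of π is the pair

$$X=\{n\mid(h,n)\in\mathit{Win}\},\qquad U=\{n\in X\mid r(h,n)\le t(\pi)\}.$$

The slots are 0 and the at most $3^{|\phi|}$ possible types. Put $h_{\pi,0}=\mathrm{last}(\pi)$. For a type τ, let $h_{\pi,\tau}$ be a suffix of π of type τ if there is one, and $\mathrm{last}(\pi)$ otherwise. Define

$$\lambda^{\pi,i}=\iota^{h_{\pi,i}},\qquad\delta_{\pi w'}(i)=\text{the type of }h_{\pi,i}w'\text{ at }\pi w'.$$

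The update map at $w_0$ is arbitrary.

At $(\pi,i,n)$, Eloise copies σ from $(h_{\pi,i},n)$. This position is always in $\mathit{Win}$. Indeed, Boolean steps and restarts are copied exactly, and a modal step only replaces $h_{\pi,i}w'$ by a history of the same type. In particular, no false literal is reached.

Suppose that an infinite play eventually avoids accepting nodes. From then on, $r\ge1$ at all its positions. If it has finitely many modal steps, then $r$ eventually decreases forever, which is impossible. So it has infinitely many modal steps, and the deadline is reset at some later point. Immediately afterwards we have

$$1\le r(h_{\pi,i},n)\le t(\pi).$$

This inequality persists. A non-modal step decreases $r$ and keeps the deadline. A modal step decreases the deadline by one and $r$ by at least one. The subsequent replacement of the history preserves the set $U$, and hence the inequality. Thus the deadline stays positive while it decreases infinitely often, a contradiction. ∎

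**Theorem 5.3.**

1. *Satisfiability is ExpTime-complete for anchored formulae, for μATLDES, and for ATLES with history-dependent strategies.*
2. *Satisfiability is 2ExpTime-complete for Büchi formulae. The lower bound holds without least fixpoints.*

*All these fragments have the finite model property.*

*Proof.* The upper bounds and the finite model property follow from Lemmas 4.2, 5.1 and 5.2. The lower bound in (1) holds because ATLES contains CTL. The lower bound in (2) is proved in Appendix B. ∎

## 6 Undecidability

In a co-Büchi formula, a greatest fixpoint may call a surrounding least fixpoint infinitely often, restarting the names each time. Such a formula can state that a relation defined by a named strategy has no infinite chains. We show that four conditions of this kind can express equality of two words.

**Theorem 6.1.** *Satisfiability and finite satisfiability of co-Büchi formulae are undecidable, already with one agent and one name.*

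*Proof.* Let $g_1,g_2\colon I^*\to\Gamma^*$ be an instance of Post's correspondence problem, with both morphisms non-erasing. We construct a formula Φ that is finitely satisfiable if the instance has a solution, and unsatisfiable otherwise.

We use one agent and one name $s$. For larger Σ, read $s$ as a tuple of names, one per agent, and give the additional agents a single move in the model constructed below.

**Vocabulary.** The atoms are the *letters* in $(\Gamma\times\{1,2\})\cup\{\#\}$ and three *marks* lt, eq, gt. The letter $(a,k)$ carries the *symbol* $a$ on *track* $k$. The formula $\mathsf{tr}_k$ says that the current letter is on track $k$.

For $i\in I$, let $B_i$ be the word $g_1(i)$ written on track 1, followed by $g_2(i)$ written on track 2. Let $L=\{B_i\mid i\in I\}^+$. The instance has a solution iff some word in $L$ spells the same symbols on both tracks.

In a word from $(\#L)^\omega$, the segments between successive occurrences of # are called *blocks*. The positions of a block on one track form a *row*.

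At each history, $s$ selects one successor state. We call the mark of that state the *answer* at the history. Thus $[s]c$ says that the answer is $c$. For positions $u<v$ on a path, the *answer of $u$ at $v$* is the answer at the segment of the path from $u$ to $v$.

**The formula.** Greatest fixpoints can express that all paths satisfy a safety condition on letters and answers given by a deterministic finite automaton. To see this, take one equation

$$x_q=\bigvee_{a,c}\big(a\wedge[s]c\wedge\Box x_{q\cdot(a,c)}\big)$$

per automaton state, omitting undefined transitions, and eliminate the variables successively. The formula Φ is the conjunction of three conditions.

(i) Every reachable state has exactly one letter and exactly one mark, and every path spells a word in $(\#L)^\omega$. This is a safety condition together with $\mathsf{AG}\,\mu z.(\#\vee\Box z)$.

(ii) $\mathsf{AG}(\neg\#\to{\downarrow}\chi)$, where χ expresses the following safety condition. On every path, in every row of every later block, the answers spell a word in $\mathsf{lt}^*\,\mathsf{eq}\,\mathsf{gt}^*$. Moreover, the position answered eq carries the same symbol as the first state.

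(iii) $\mathsf{AG}(\neg\#\to\omega_{d,k})$ for each $d\in\{\mathsf{lt},\mathsf{gt}\}$ and $k\in\{1,2\}$, where

$$\omega_{d,k}=\mu x.\,{\downarrow}\bigvee_{l\in\{1,2\}}\Big(\mathsf{tr}_l\wedge\mathsf{AG}\big(\#\to\mathsf{AG}(\varepsilon_{d,k,l}\to x)\big)\Big),$$

$$\varepsilon_{d,k,l}=\begin{cases}(\neg\#\wedge[s]d)\vee(\mathsf{tr}_{3-k}\wedge[s]\mathsf{eq})&\text{if }l=k,\\ \neg\#\wedge[s]d&\text{if }l\neq k.\end{cases}$$

The formula Φ is co-Büchi.

To read (iii), consider a path and positions $u,v$ in blocks, with $v$ in a later block than $u$. Write $u\to_{d,k}v$ if one of the following holds:

- the answer of $u$ at $v$ is $d$;
- the answer of $u$ at $v$ is eq, $u$ is on track $k$, and $v$ is on the other track.

Then $\omega_{d,k}$ holds at $u$ iff, on every path from there, it holds at all $v$ with $u\to_{d,k}v$. Since it is a least fixpoint, it also excludes infinite $\to_{d,k}$-chains from $u$. Along such a chain, Abelard could force $x$ to be unfolded infinitely often.

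**A solution yields a finite model.** Let $B\in L$ spell the same word on both tracks. The states are pairs of a position in the cyclic word $\#B$ and a mark. There are three moves, one per mark. Move $c$ leads to the next position with mark $c$. The initial state is at #.

For a position $p$ of $B$, let $\mathrm{idx}(p)$ be its index within its row. At a history from $p$ to $q$, let $s$ choose lt, eq or gt according as $\mathrm{idx}(q)$ is smaller than, equal to, or larger than $\mathrm{idx}(p)$. Its choice is arbitrary if either position carries #.

Conditions (i) and (ii) hold. Each $\to_{\mathsf{gt},k}$-step either increases the index, or keeps the index and moves from track $k$ to the other track. So chains have bounded length, and $\omega_{\mathsf{gt},k}$ holds by induction on that length. The case of lt is symmetric.

**A model yields a solution.** Take any model of Φ and any infinite path from the state satisfying Φ. For a position $u$ in a block and a row $R$ of a later block, let $e(u,R)$ be the unique position of $R$ at which $u$ answers eq. By (ii), $u$ answers lt in $R$ before this position and gt after it. By (iii), none of the relations $\to_{d,k}$ has an infinite chain.

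*Step 1: the rows have bounded length.* Suppose not. Choose positions $u_0,u_1,\dots$ in successively later blocks as follows. Given $u_0,\dots,u_{n-1}$, take a row $R$ in a later block with more than $n$ positions. Choose $u_n\in R$ different from all $e(u_i,R)$ with $i<n$.

For all $i<n$, the answer of $u_i$ at $u_n$ is now lt or gt. By Ramsey's theorem, it has a constant value $d$ on an infinite subsequence. That subsequence is an infinite $\to_{d,1}$-chain, a contradiction.

*Step 2: the answers stabilize on a subsequence.* By Step 1, infinitely many blocks spell the same word $B\in L$. Identify positions in these blocks with positions in $B$, and let $R_1,R_2$ be the rows of $B$.

For any two of these blocks, $e$ maps each row of the earlier block to the opposite row of the later one. This gives maps $\alpha\colon R_1\to R_2$ and $\beta\colon R_2\to R_1$. There are finitely many such pairs of maps. By Ramsey's theorem, we obtain an infinite set of blocks any two of which give the same pair $(\alpha,\beta)$. By (ii), both maps preserve symbols.

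*Step 3: the tracks agree.* We claim that for $p\in R_1$ and $q\in R_2$,

$$q\ge\alpha(p)\ \Longrightarrow\ p\le\beta(q),\qquad\qquad q\le\alpha(p)\ \Longrightarrow\ p\ge\beta(q).\tag{$*$}$$

Suppose that $q\ge\alpha(p)$ and $p>\beta(q)$. Within our infinite set of blocks, $p$ in any block is then related by $\to_{\mathsf{gt},1}$ to $q$ in any later block. Likewise, $q$ in any block is related to $p$ in any later block. Alternating between $p$ and $q$ gives an infinite chain, a contradiction. The second implication follows in the same way from $\to_{\mathsf{lt},1}$.

Taking $q=\alpha(p)$ in $(*)$ gives $\beta(\alpha(p))=p$. If $\alpha(p')\ge\alpha(p)$, then the first implication gives $p\le\beta(\alpha(p'))=p'$. Hence α is strictly increasing. So the word on track 1 of $B$ is a subsequence of the word on track 2.

The relations $\to_{\mathsf{gt},2}$ and $\to_{\mathsf{lt},2}$ give the converse. The two words are therefore equal, and $B$ encodes a solution. ∎

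**Corollary 6.2.** *For the full logic, finite satisfiability is $\Sigma^0_1$-complete. Validity is not recursively enumerable, over either finite or arbitrary structures. No computable function of φ bounds the memory needed to satisfy a formula φ that is satisfiable with finite memory.*

*Proof.* The reduction gives $\Sigma^0_1$-hardness of both satisfiability problems, and the logic is closed under negation. Finite satisfiability is in $\Sigma^0_1$ by Theorem 2.6.

The model constructed from a solution has finite memory, since $s$ only needs to store the position at which it was started. A computable bound on memory would thus decide Post's correspondence problem by Lemma 4.2. ∎

The proof of Lemma 5.1 enlarges the sets of moves. Decidability depends on this freedom.

**Corollary 6.3.** *Over one-agent structures with at most three moves per state, satisfiability and finite satisfiability of anchored formulae are undecidable.*

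*Proof.* Take a new name $s_c$ for each mark $c$, and let $\hat c$ say that $c$ is the only mark present. In Φ, replace each $\Box\psi$ by $\bigwedge_c[s_c](\hat c\wedge\psi)$. All modalities are now named, so the result is anchored.

Wherever this conjunction holds, the names $s_c$ denote three different moves, and hence all moves. So it implies $\Box\psi$. As $\Box$ occurs only positively, the new formula implies Φ. Conversely, it holds in the finite model constructed above if $s_c$ always denotes move $c$. ∎

## 7 Conclusions

History-dependent names do not raise the complexity of satisfiability for ATLES, even with disjunctive commitments and arbitrary fixpoints. They do raise open model checking to PSpace. If a formula can consult a strategy after steps in which nobody was committed, decidability of satisfiability depends on fixpoint alternation. It holds for νμ and fails for μν.

Our undecidability results use formulae outside μATLDES. We leave open whether μATLDES remains decidable when the number of moves is bounded. We also leave open the exact degree of satisfiability for the full logic over infinite structures, and the problem of axiomatizing history-dependent ATLES.

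## A Appendix: Model Checking Details

### Cutting Plays at Restarts

Fix a finite structure, a state $w_0$ and a formula φ. An *entry* is a pair $(w,n)$ where $w$ is a state and $n$ is either $n_0$ or the successor of a restart.

A *summary* consists of a set $E$ of entries containing $(w_0,n_0)$ and a set $H$ of edges $(e,c,e')$ between members of $E$, labelled by priorities. We require that the largest label on every cycle is even. Summaries have polynomial size and can be recognized in polynomial time.

The *local game* of $e\in E$ is the evaluation game from $e$, stopped at the first restart. Suppose that this restart leads to $e'$ and that the largest priority seen was $c$. Then Eloise wins iff $(e,c,e')\in H$. Plays without a restart are judged as before. For $e=(w,n)$, this game involves only histories starting in $w$.

**Lemma A.1.** *Some interpretation makes φ true at $w_0$ iff there is a summary with the following property. For each state $w$, some interpretation on the histories starting in $w$ lets Eloise win the local games of all entries $(w,n)\in E$.*

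*Proof.* Given an interpretation and a positional winning strategy, let $E$ be the set of entries in Eloise's winning region. Let $H$ record all segments from one entry to the next that follow the strategy. Repeating a cycle of $H$ gives a play that follows the strategy, so the largest label on the cycle is even. The strategy wins all local games.

Conversely, the interpretations for different $w$ have disjoint domains, so they combine into one. Eloise uses her local strategies in succession. A play with finitely many restarts ends as a winning local play. A play with infinitely many restarts gives an infinite walk in $H$. Among the edges used infinitely often, one with the largest label lies on a cycle of such edges. That label is therefore even. ∎

### Proof of Theorem 2.6

**The ExpTime upper bound.** Enumerate all summaries. For each state $w$, regard an interpretation as a labelling of the $W$-branching tree by assignments to the names in φ. The alphabet has exponential size.

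The local games at $w$ together form the acceptance game of an alternating parity tree automaton with ε-moves. Its polynomially many states record the entry, the current state of the structure, the current node, and the largest priority seen. Non-emptiness of such an automaton is decidable in time exponential in the numbers of states and directions, and polynomial in the size of the transition table [19]. This gives the bound.

**The PSpace upper bound.** Let φ be in μATLDES, and guess a summary. A play that enters φ, or an argument of a path quantifier, meets no modality before the next restart. From such a point, the winner of a local game is independent of the interpretation. It can be computed by solving a parity game of polynomial size. This settles the local games of entries $(w,n_0)$.

Every other entry belongs to a path quantifier, with some modality ♡. Whenever its local game enters an argument of the quantifier, the largest priority seen is that of the entry node. So we can compute, for each argument and each state, whether Eloise wins from there.

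The local game thus reduces to a *task*. At each state the task is *won*, *lost* or *open*, and where it is open the play continues through ♡. Staying open forever is winning for a ν-quantifier and losing for a μ-quantifier. A next-step task is open at the start, and won or lost after one step.

Fix $w$. We must decide whether one interpretation wins all tasks at $w$. Reject if one is lost at the start. Otherwise, play the following game from $(w,I_0)$, where $I_0$ is the set of initially open tasks. A round from $(u,I)$ proceeds as follows.

1. Eloise chooses an assignment λ and, for each $i\in I$, a set $Y_i$ with $u,\lambda\Vdash\heartsuit_iY_i$.
2. Abelard chooses any outcome $u'$ of $u$. Let $J=\{i\in I\mid u'\in Y_i\}$.
3. Eloise loses if a task in $J$ is lost at $u'$. Otherwise the game continues from $(u',I')$, where $I'$ consists of the tasks in $J$ that are open at $u'$.

The sets $I$ decrease. Eloise wins an infinite play iff their limit contains no μ-task.

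An interpretation, together with winning strategies for all tasks, supplies winning choices of λ and the $Y_i$. Conversely, the choices of a winning strategy are functions of the history of states chosen by Abelard. They therefore define an interpretation and a winning strategy for each task.

Stop the game at the first repeated position $(u,I)$, and let Eloise win iff $I$ contains no μ-task. The set $I$ is constant on cycles. So a positional winning strategy of either player also wins the stopped game. The stopped game has at most $(|I_0|+1)|W|$ rounds, each of polynomial size and checkable in polynomial time. Hence it can be solved in alternating polynomial time, that is, in PSpace [3].

**The PSpace lower bound.** Take a quantified Boolean formula with variables $z_1,\dots,z_m$, quantified in this order, and a matrix in conjunctive normal form. Use a start state and one state per literal. In step $i$, the play moves to $z_i$ or $\neg z_i$. Agent 1 chooses if $z_i$ is existential, and agent 2 chooses otherwise. The literals of $z_m$ loop.

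For each clause $c$, let $p_c$ hold at the literals of $c$. The ATLES formula

$$\bigwedge_c\langle\!\langle\emptyset\rangle\!\rangle_{1\mapsto s}\,\top\,\mathsf U\,p_c$$

holds at the start state iff $s$ denotes a winning strategy for the existential player.

The ExpTime lower bound is proved in Appendix B. ∎

## B Appendix: Omitted Proofs

### Proof of Lemma 3.2

Given a restart-free graph formula $G$, we construct an equisatisfiable ordinary formula of polynomial length, all of whose models satisfy $G$. Interpretations are history-free throughout.

Introduce atoms $r_n$ for all nodes, $c_{n,n'}$ for all edges leaving Boolean nodes, and $e_n$ for all modal nodes. Let θ be the conjunction of the following formulae:

- $r_n\to\ell$, if $n$ is the literal ℓ;
- $r_n\to\bigvee_{n'}c_{n,n'}$ for ∨-nodes, and $r_n\to\bigwedge_{n'}c_{n,n'}$ for ∧-nodes;
- $c_{n,n'}\to r_{n'}$, for all edges leaving Boolean nodes;
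- $r_n\to\heartsuit e_n$ and $e_n\to r_{n'}$, if $n$ is the modality ♡ with successor $n'$.

A *trace* on a path starts at $n_0$ in the first state. Within a state it follows edges whose atoms $c_{n,n'}$ are true. From a modal node $n$ it may proceed to the successor node in the next state, provided that $e_n$ holds there. An infinite trace is *bad* if it violates the parity condition.

If $r_{n_0}\wedge\mathsf{AG}\,\theta$ holds and no path has a bad trace, then the new atoms describe a winning strategy for Eloise. Conversely, suppose that Eloise has a positional winning strategy. On the unravelling of the structure, let $r_n$ mark her winning positions. Let $c_{n,n'}$ and $e_n$ mark the steps from these positions that follow the strategy. Then $r_{n_0}\wedge\mathsf{AG}\,\theta$ holds and there is no bad trace.

A nondeterministic Büchi automaton with polynomially many states recognizes the paths with a bad trace. It guesses the trace and its dominating odd priority, and summarizes the steps within one state by a reachability computation.

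Piterman's construction [15] gives a deterministic parity automaton for the complement. It has polynomially many priorities $0,\dots,d$. Its states are encoded by polynomially many bits, and its transitions are computable in polynomial time.

Using auxiliary atoms for circuit gates, we obtain a propositional formula ξ of polynomial size. It says that the atoms $\bar b'$ encode the next automaton state and the atoms $q_0,\dots,q_d$ the priority, given the current automaton state $\bar b$ and the current label. The required formula is the conjunction of $r_{n_0}$, the initial value of $\bar b$,

$$\mathsf{AG}\Big(\theta\wedge\xi\wedge\bigwedge_k\big((b'_k\to\Box b_k)\wedge(\neg b'_k\to\Box\neg b_k)\big)\Big),\quad\text{and}\quad\eta_dx_d.\cdots\eta_0x_0.\bigvee_c(q_c\wedge\Box x_c).$$

Here $\eta_c$ is ν for even $c$ and μ for odd $c$. The last conjunct says that the automaton accepts every path. ∎

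### Lower Bounds in Theorems 2.6 and 5.3

We use the standard encoding of alternating computations as trees [3, 20]. Fix an alternating machine that works on ℓ tape cells and halts on all branches. Each configuration has two successors, indexed by $c\in\{0,1\}$, and halting configurations repeat. A cell symbol includes the control state if the head is on that cell. For a *window* γ of three adjacent symbols, let $\mathrm{next}_c(\gamma)$ be the middle symbol in the $c$-th successor configuration.

A *record* consists of an address below ℓ, a window, a choice bit, a mode bit, and a flag for the initial configuration. We require the following of each record:

- its window has end markers in the right places and contains no rejecting state;
- its mode bit says whether the control state is universal, if that state is in the middle symbol;
- if the flag is set, its window is that of the initial configuration at its address.

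A record is a *legal successor* of another if the address increases by one modulo ℓ and the following holds. If the address does not wrap around, the windows overlap and the three bits are unchanged. If it wraps around, the flag is cleared.

Let $\mathsf{succ}_\gamma$ say that the current middle symbol is $\mathrm{next}_c(\gamma)$, where $c$ is the current choice bit. The machine accepts iff there is a leafless tree of records such that:

- (a) the root has address 0 and its flag set, and all children are legal successors;
- (b) each node with address $\ell-1$ and universal mode has children with both choice bits;
- (c) $\mathsf{succ}_\gamma$ holds at all nodes ℓ steps below a node with window γ.

**Open model checking.** Let ℓ be polynomial. The states are the records and a sink labelled $\mathsf{bad}$. The initial state is a root record as in (a). Agent 1 proposes two records, and agent 2 chooses a bit $c$.

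At a node as in (b), the outcome is the $c$-th proposal, provided that it is a legal successor with choice bit $c$. Elsewhere, the outcome is the first proposal, provided that it is a legal successor. In all other cases, the outcome is the sink.

Let $s$ be a name of agent 1. The formula

$$\nu x.\,\neg\mathsf{bad}\wedge[s]x\wedge\bigwedge_\gamma\big(\gamma\to[s]^\ell\,\mathsf{succ}_\gamma\big)$$

holds iff the plays following $s$ form a tree satisfying (a)–(c). This formula is anchored, Büchi and co-Büchi. Since alternating polynomial space is ExpTime, this completes the proof of Theorem 2.6.

**Satisfiability.** Let $\ell=2^m$, and encode addresses by atoms $a_1,\dots,a_m$. Conditions (a) and (b) are expressed by a formula of polynomial size without names or least fixpoints.

Take names $s_1,\dots,s_m$ of the single agent, or tuples of names for all agents if $|\Sigma|>1$. Take a further atom $p$, and put

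$$b_i=[s_i]p,\qquad\mathsf{same}=\bigwedge_i(a_i\leftrightarrow b_i),\qquad\mathsf{keep}=\bigwedge_i\big((b_i\wedge\Box b_i)\vee(\neg b_i\wedge\Box\neg b_i)\big).$$

Add the conjunct

$$\mathsf{AG}\,{\downarrow}\Big(\mathsf{same}\wedge\mathsf{AG}\,\mathsf{keep}\wedge\bigwedge_\gamma\big(\gamma\to\Box\,\nu y.\,(\mathsf{same}\wedge\mathsf{succ}_\gamma)\vee(\neg\mathsf{same}\wedge\Box y)\big)\Big).$$

After each restart, the $b_i$ store the address of the starting state forever. So $\mathsf{same}$ next holds exactly ℓ steps later, and the conjunct implies (c).

Conversely, take a tree satisfying (a)–(c). Replace each node by two copies, one with $p$ and one without, each having all copies of its children as successors. Let $s_i$ choose a successor with $p$ iff the first state of the history satisfies $a_i$. This gives a model.

Since alternating exponential space is 2ExpTime, this completes the proof of Theorem 5.3. ∎
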